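# Fractal convergence rates of an exchange algorithm for superresolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—The exchange algorithm for total variation minimization converges eventually linearly on non-degenerate problems. We ask how its true rate depends on the regularization, for data terms that are smooth and locally strongly convex. For one spike in dimension one, the rate is governed by a single number $t\in(0,1)$. We compute it for almost every $t$ and almost every translate of a fine initial grid. It is read off the binary digits of $t$. It vanishes for infinitely many $t$, where convergence is superlinear, and it takes all values in $[0,1/2)$ near every point of a Cantor set. The same formula holds for one spike in any dimension, for isotropic problems with a suitable warm start. It extends to several spikes under further conditions on the problem and the initial grid.

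## I. THE EXCHANGE ALGORITHM AND ITS RATE

Let $\Omega$ be a bounded open subset of $\mathbb R^d$ or a flat torus. Given $a=(a_1,\dots,a_m):\Omega\to\mathbb R^m$, put $A\mu=\int a\,d\mu$. We are concerned with the problem

$$\min_{\mu\in\mathcal M(\Omega)}J(\mu):=\|\mu\|_{\mathcal M}+f(A\mu).\tag{$\mathcal P$}$$

The choice $f(v)=\frac\lambda2\|v-b\|_2^2$ gives the BLASSO. Flinth, de Gournay and Weiss [5], [6] analyzed the following method.

### Algorithm A

1) Find a minimizer $\mu_k$ of $J$ among the measures carried by the finite grid $\Omega_k$. Put $q_k=-\nabla f(A\mu_k)$ and $\eta_k=A^*q_k$.
2) Form $\Omega_{k+1}$ by adding to $\Omega_k$ the local maximizers of $|\eta_k|$ at which $|\eta_k|>1$.
3) Stop if there are none, and repeat otherwise.

They proved an eventually linear error bound under non-degeneracy assumptions. Linear bounds are also known for variants that insert one point at a time [9], [3]. In the other direction, Seidel and Küfer [11, Example 2.1] gave a linear semi-infinite program on which the exchange method reduces to bisection. Quadratic convergence has been obtained by modifying the method [11], [7]. We know of no result that identifies the true rate of Algorithm A on $(\mathcal P)$, or its dependence on $\lambda$.

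The mechanism behind our answer is as follows. When one grid point carries all the mass, the new point overshoots the spike by a factor determined by $\lambda$. The algorithm then bisects the resulting interval, until an endpoint is close enough to the spike to carry all the mass again. This reproduces the initial situation at a smaller scale. The dynamical view of search algorithms is classical [10].

## II. EXACT RATES

Throughout, we make the following assumptions. The first four are those of [5], [6], and the fifth is additional.

1) $f$ is convex and bounded below, with a Lipschitz gradient.
2) The $a_j$ are $C^2$ and tend to zero at the boundary of $\Omega$, if there is one.
3) $(\mathcal P)$ has a unique solution $\mu^*=\sum_{i=1}^s\alpha_i\delta_{\xi_i}$, with all $\alpha_i\ne0$.
4) With $q^*=-\nabla f(A\mu^*)$ and $\eta^*=A^*q^*$, we have $|\eta^*|<1$ away from the $\xi_i$, and each $H_i:=-\alpha_i(\eta^*)''(\xi_i)$ is positive definite.
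5) $f$ is $C^2$ near $A\mu^*$, and $S:=f''(A\mu^*)$ is positive definite. The $s(d+1)$ vectors $a(\xi_i)$, $\partial_la(\xi_i)$ are linearly independent.

The grids are supposed to remain finite, which is automatic once they come close to all spikes.

### A. The parameter

For $p=(p_1,\dots,p_s)\in(\mathbb R^d)^s$, let $\Gamma p=\sum_i\alpha_ia'(\xi_i)p_i$. Define a positive definite matrix $G$ by

$$p^\top Gp=\min_{\zeta\in\mathbb R^s}\Big\|S^{1/2}\Big(\sum_i\zeta_ia(\xi_i)+\Gamma p\Big)\Big\|_2^2.\tag{1}$$

With $H=\operatorname{diag}(H_1,\dots,H_s)$, put

$$B=H^{-1}G,\qquad T=(I+B)^{-1}.$$

We measure displacements near $\xi_i$ by $|y_i|^2=y_i^\top H_iy_i$, and put $|y|^2=\sum_i|y_i|^2$. Both $B$ and $T$ are self-adjoint for the associated inner product $\langle\cdot,\cdot\rangle_H$. The eigenvalues of $T$ lie in $(0,1)$.

**Example.** On a torus, suppose that $\|a(x)\|_2\equiv1$, that $a'(\xi)$ is injective, and that $|\langle a(x),a(\xi)\rangle|<1$ for $x\neq\xi$. The normalized ideal low-pass filter qualifies. Consider the BLASSO with $b=\alpha_0a(\xi)$, $\alpha_0>0$ and $\lambda>\lambda_0:=1/\alpha_0$. Then $q^*=a(\xi)$ and $\mu^*=\alpha\delta_\xi$ with $\alpha=\alpha_0-1/\lambda$. Differentiating $\|a\|_2^2=1$ gives $H=\alpha\,a'(\xi)^\top a'(\xi)$ and $G=\lambda\alpha H$. Hence, whatever the kernel and the dimension,

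$$T=(\lambda_0/\lambda)\,I.$$

### B. The rate function

Write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the integers, and let

$$\Lambda=\{t\in(0,1):\ \|2^{n}t\|_{\mathbb Z}\ge t/2\ \text{ for all }n\ge0\}.$$

This set is Lebesgue-null, since $(2^nt)$ is dense modulo one for almost every $t$. For $t\in(0,1)\setminus\Lambda$, let $P\geq1$ be the least integer with $\|2^{P-1}t\|_{\mathbb Z}<t/2$. Let $\theta$ be the multiple of $2^{1-P}$ nearest to $t$. We define

$$\rho(t)=|1-\theta/t|^{1/P}\in[0,1/2).\tag{2}$$

By Lemma V.1, $P$ and $\theta$ are constant on each component of $(0,1)\setminus\Lambda$. We call these components *windows*. Here are four of them.

| $P$ | $\theta$ | window | range of $\lambda/\lambda_0$ in the example |
|---|---|---|---|
| 1 | $1$ | $(2/3,\,1)$ | $(1,\,3/2)$ |
| 2 | $1/2$ | $(2/5,\,2/3)$ | $(3/2,\,5/2)$ |
| 4 | $3/8$ | $(6/17,\,2/5)$ | $(5/2,\,17/6)$ |
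| 3 | $1/4$ | $(2/9,\,2/7)$ | $(7/2,\,9/2)$ |

The set $\Lambda$ is known from another subject. One has $t\in\Lambda$ exactly when the tent-map orbit of $1-t/2$ never exceeds its starting point. Such points encode the kneading sequences of unimodal maps [1], [2]. By [2, Section 4], the non-isolated points of $\Lambda$, together with $0$, form a Cantor set of Hausdorff dimension one. The points $2/3,2/5,6/17,\dots$ are the period-doubling cascade, with limit $\prod_{j\ge0}(1-2^{-2^j})\approx0.3502$.

On every window with $P\ge2$, $\rho$ vanishes at $\theta$ and tends to $1/2$ at both ends. Any two points of $\Lambda$ enclose such a window. Thus $\rho$ takes all values in $[0,1/2)$ near each point of this Cantor set.

### C. Main results

Let $h_k=\max_i\min_{x\in\Omega_k}|x-\xi_i|$. A run *has rate $r$* if $h_k^{1/k}\to r$, a run that stops having rate $0$. By Proposition III.1, the objective gap then has rate $r^2$.

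A property holds *for almost every fine grid* if there is $\varepsilon>0$ such that, for every finite set $Z$, it holds with $\Omega_0=Z+z$ for almost every $z$ satisfying $Z+z\subset\Omega$ and $h_0\le\varepsilon$.

**Theorem II.1.** *Let $s=d=1$ and $T=t\notin\Lambda$.*

1) *From any initial grid, Algorithm A stops, has rate $1/2$, or has rate $\rho(t)$.*
2) *For almost every fine grid, it has rate $\rho(t)$.*

In the example with $d=1$, the rate from almost every fine grid is thus $\rho(\lambda_0/\lambda)$ whenever $\lambda_0/\lambda\notin\Lambda$. In particular, the unmodified algorithm converges superlinearly for $\lambda/\lambda_0=2,\ 8/3,\ 4,\ 8$ and infinitely many other values.

In higher dimension we use a warm start. A grid is *$K$-centered at $y\in(\mathbb R^d)^s$* if, for each $i$, it contains $\xi_i+y_i$ and all its other points $x$ satisfy $|x-\xi_i|\ge K|y_i|$. For one spike, a fixed positive fraction of the translates of a fine Cartesian grid are $K$-centered.

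**Theorem II.2.** *Let $s=1$ and let $d$ be arbitrary.*

1) *If $T=tI$ with $t\notin\Lambda$, and $K>2/t-1$, then every $K$-centered initial grid with $h_0>0$ small enough gives the rate $\rho(t)$.*
2) *For all but countably many $t_0\in(0,1)\setminus\Lambda$ and all $K>2/t_0-1$, there is $\gamma=\gamma(t_0,K,d)>0$ with the following property. If the eigenvalues of $T$ are within $\gamma$ of $t_0$, then every $K$-centered initial grid with $h_0>0$ small enough gives the rate $\rho(t)$ for some eigenvalue $t$ of $T$.*
3) *If all eigenvalues of $T$ exceed $2/3$, then from any initial grid the algorithm stops or has rate $\rho(t)$ for one of them.*

**Theorem II.3.** *Let $s\ge2$.*

1) *Suppose that the eigenvalues of $T$ lie in one window, and that $d=1$ or $P=1$. Suppose that $\rho$ attains its maximum over them at only one eigenvalue $t$, which is simple and has a unit eigenvector $v$ with all $v_i\ne0$. Let $K>2/t-1$. If $\Omega_0$ is $K$-centered at a small enough $y\ne0$, with $y/|y|$ close enough to $\pm v$, then the rate is $\rho(t)$.*
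2) *Suppose that $d=1$ and $f(v)=\sum_jf_j(v_j)$, and that each $a_j$ vanishes near all spikes but at most one. Then $T=\operatorname{diag}(t_1,\dots,t_s)$. If no $t_i$ is in $\Lambda$, the rate is $\max_i\rho(t_i)$ for almost every fine grid.*

We do not determine the rate for $t\in\Lambda$ or for general interacting spikes. For $d\ge2$, arbitrary initial grids are covered only by Theorem II.2.3.

## III. CONSEQUENCES FOR STOPPING AND MERGING

For large $k$, the measure $\mu_k$ consists of one cluster near each spike, as on thin uniform grids [4]. Let $\tilde x_k^i$ be the center of mass of the $i$-th cluster, and $x_k^i$ the local maximizer of $|\eta_k|$ near $\xi_i$. In [5], the quantity $\delta_k=\max_i\operatorname{dist}(x_k^i,\Omega_k)$ serves as a stopping criterion, and the merging error $\tilde x_k-\xi$ is bounded by $O(\delta_k)$.

The next result shows that the criterion is two-sided and that the merging bound is attained. It also shows how to remove the leading error. Below, $\asymp$ means equality up to bounded positive factors.

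**Proposition III.1.** *The following hold as $k\to\infty$.*

1) *For all $s$, $d$ and $\Omega_0$, we have $h_k\to0$ and $J(\mu_k)-J(\mu^*)\asymp h_k^2\asymp\delta_k^2$.*
2) *For all $s$, $d$ and $\Omega_0$, we have $\tilde x_k+T(x_k-\tilde x_k)=\xi+o(\delta_k)$.*
3) *In the runs of Theorems II.1 and II.2 with rate $\rho(t)>0$, we have $|\tilde x_k-\xi|\asymp\delta_k$.*

The correction in 2) is a form of Newton step. The matrix $T$ may be replaced by any $T_k\to T$, for instance the one computed from $q_k$ and the merged measure. In the example, this amounts to adding a mass $1/\lambda$ at $x_k$ before taking the center of mass.

## IV. THE LIMIT ALGORITHM

We first describe one iteration at small scales. Let $Z$ be a grid, with solution $\mu$, dual variable $q$ and certificate $\eta=A^*q$. Put $h=\max_i\min_{z\in Z}|z-\xi_i|$.

**Lemma IV.1.** *As $h\to0$, the following hold uniformly in $Z$.*

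1) *$J(\mu)-J(\mu^*)\asymp h^2$. The measure $\mu$ consists of $s$ clusters. The $i$-th lies within $O(h)$ of $\xi_i$, has the sign of $\alpha_i$, and has mass $\alpha_i+O(h)$.*
2) *The next grid is $Z\cup\{\xi_i+c_i\}_{i\le s}$, where $\xi_i+c_i$ is the unique local maximizer of $|\eta|$ near $\xi_i$, and $c_i=O(h)$.*
3) *Every point $x$ of the $i$-th cluster satisfies $|x-\xi_i-c_i|\le\min_{z\in Z}|z-\xi_i-c_i|+o(h)$.*
4) *If $\xi_i+p_i$ is the center of mass of the $i$-th cluster, then $c=-Bp+o(h)$.*

*Moreover, $h_k\to0$ along every run.*

*Proof.* Let $e_i=\operatorname{sign}\alpha_i$. Optimality means that $|\eta|\le1$ on $Z$ and that $\eta$ is the sign of $\mu$ on its support. For any measure $\nu$,

$$J(\nu)-J(\mu^*)=\Big[\|\nu\|_{\mathcal M}-\int\eta^*d\nu\Big]+\Big[f(A\nu)-f(A\mu^*)+\langle q^*,A(\nu-\mu^*)\rangle\Big],\tag{3}$$

and both brackets are nonnegative. Let $z_i\in Z$ be nearest to $\xi_i$. Taking $\nu=\sum_i\alpha_i\delta_{z_i}$ gives $J(\mu)-J(\mu^*)=O(h^2)$. Since $f$ is convex and $S\succ0$, the second bracket for $\nu=\mu$ gives $A(\mu-\mu^*)=O(h)$. Hence $q-q^*=O(h)$.

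There are therefore fixed small balls $U_i$ around the $\xi_i$ such that $|\eta|<1$ outside them and $e_i\eta$ is positive and uniformly strongly concave on $U_i$. Its maximizer $\xi_i+c_i$ satisfies $c_i=O(h)$. For $y=O(h)$,

$$e_i\eta(\xi_i+c_i+y)=\max_{U_i}e_i\eta-\frac{|y|^2}{2|\alpha_i|}+o(h^2).\tag{4}$$

As $e_i\eta(z_i)\le1$, this maximum is at most $1+O(h^2)$. By strong concavity, the support of $\mu$ in $U_i$ lies within $O(h)$ of $\xi_i$.

Put $\zeta_i=\mu(U_i)-\alpha_i$. The norm of $\mu$ is bounded, since $J(\mu)\le J(0)$. So $A(\mu-\mu^*)=\sum_i\zeta_ia(\xi_i)+O(h)$, and linear independence gives $\zeta=O(h)$. The first bracket of (3) is then at least a constant times $h^2$, which proves 1).

Each cluster is nonempty, so $\max_{U_i}e_i\eta\ge1$. In case of equality, the maximizer is already in $Z$. This proves 2). Item 3) follows from (4), because support points maximize $e_i\eta$ over $Z$.

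For 4), put $v=\sum_i\zeta_ia(\xi_i)+\Gamma p$. Then $A(\mu-\mu^*)=v+O(h^2)$, so $q-q^*=-Sv+o(h)$. By (4),

$$\langle q-q^*,a(\xi_i)\rangle=\eta(\xi_i)-e_i=O(h^2).$$

Thus $\zeta$ solves the normal equations of (1) up to $o(h)$, and $\Gamma^\top Sv=Gp+o(h)$. Expanding the equations $\alpha_i\eta'(\xi_i+c_i)=0$ gives

$$Hc=\Gamma^\top(q-q^*)+o(h)=-Gp+o(h).$$

The last claim is standard, compare [6, Theorem 3.1]. By convexity of $f$,

$$J(\mu_j)-J(\mu^*)\le(\|\eta_j\|_\infty-1)\|\mu^*\|_{\mathcal M}.$$

So a run can only stop at $\mu^*$. If it does not stop, a global maximizer of $|\eta_j|$ belongs to $\Omega_k$ for $k>j$, and $\|\eta_j\|_\infty-1\le C\|q_j-q_k\|_2$. The $q_k$ are bounded, so the nonincreasing gap tends to zero. By (3), $A\mu_k\to A\mu^*$. The supports therefore approach the spikes, the mass near $\xi_i$ tends to $\alpha_i$, and $h_k\to0$. $\square$

Dropping the error terms gives a scale-invariant iteration. Given nonempty closed sets $Y_1,\dots,Y_s\subset\mathbb R^d$, the *limit algorithm* finds $(p,c)$ such that

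$$c=-Bp,\qquad p_i\in\operatorname{conv}\{\text{points of }Y_i\text{ nearest to }c_i\}\quad(1\le i\le s),\tag{5}$$

and adds $c_i$ to $Y_i$. Convergence of sets is meant in the sense of Kuratowski. Every sequence of closed sets meeting a fixed ball has a subsequence converging to a nonempty set.

**Lemma IV.2.** *System (5) has exactly one solution, which depends continuously on $B$ and the $Y_i$. Suppose that $\varepsilon_n\to0$ and $(Z_n-\xi_i)/\varepsilon_n\to Y_i$ for all $i$. Then, at any fixed iteration of Algorithm A started from $Z_n$, the rescaled grids, new points and centers of mass converge to those of the limit algorithm.*

*Proof.* Nearest-point maps are monotone. Two solutions therefore satisfy $\langle p-p',c-c'\rangle_H\ge0$, which forces $p=p'$.

If the $Y_i$ are finite, (5) is the optimality condition for minimizing

$$\sum_i\sum_{y\in Y_i}w_{i,y}|y|^2+\langle p,Bp\rangle_H,\qquad p_i=\sum_{y\in Y_i} w_{i,y}\,y,$$

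over probability vectors $w_i$. A solution thus exists in this case.

For any $y\in\prod_iY_i$, (5) implies $|p-c|\le|y-c|$, and so $|p|^2\le|y|^2+2\|B\|\,|y|\,|p|$. Solutions therefore stay bounded when $B$ and the sets converge. By Carathéodory's theorem, (5) passes to the limit, even if it holds only up to errors tending to zero. This gives existence for closed sets and, with uniqueness, continuity. With Lemma IV.1, it also gives the last claim for one iteration. Induction finishes the proof. $\square$

*Proof of Proposition III.1, items 1) and 2).* We drop the index $k$. Clearly $\delta\le h+|c|=O(h)$. By Lemma IV.1,

$$|c_i-p_i|\le\delta+o(h),\qquad c-p=-(I+B)p+o(h).$$

So $p$ and $c$ are $O(\delta)+o(h)$, and $h\le|c|+\delta$ gives $h=O(\delta)$. The second relation also gives $p+T(c-p)=o(h)$. $\square$

## V. PERIODIC ORBITS

**Lemma V.1.** *Let $t\notin\Lambda$, with $P$ and $\theta$ as in (2), and let $W=\{t'\in(0,1):|1-\theta/t'|<2^{-P}\}$. Then $\|2^{n-1}t'\|_{\mathbb Z}>t'/2$ for all $t'\in W$ and $1\le n<P$. Consequently, $P$ and $\theta$ are constant on $W$, and $W$ is the window containing $t$.*

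This description of the windows is known in other coordinates [2, Section 4.1]. We include a short proof.

*Proof.* Suppose that $\|2^{n-1}t'\|_{\mathbb Z}=t'/2$ for some $t'\in W$ and $1\le n<P$. Then $2^{n-1}t'\equiv\pm t'/2$ modulo one, so

$$\|2^{P-n-1}t'\|_{\mathbb Z}=\|2^{P-1}t'\|_{\mathbb Z}<t'/2.$$

Hence, for $P\geq2$, the continuous function $\min_{1\le n<P}\|2^{n-1}t'\|_{\mathbb Z}-t'/2$ has no zero on the interval $W$. It is nonnegative at $t$, so it is positive throughout. Distinct sets $W$ are therefore disjoint open intervals whose union is $(0,1)\setminus\Lambda$. $\square$

Fix $t\notin\Lambda$, and put $\beta=1/t-1$. Let $\theta_0=0$, $\theta_1=1$, $\theta_2,\dots,\theta_P$ be the points obtained by bisecting $[0,1]$ towards $t$. The $n$-th interval has length $2^{1-n}$ and endpoints $\theta_n$ and $\theta_{n'}$, for some $n'<n$. Thus $\theta_{n+1}=(\theta_n+\theta_{n'})/2$.

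These points depend only on the window, and $\theta_P=\theta$. This is clear for $P=1$. For $P\ge2$, $\theta$ is an endpoint of the $P$-th interval, and by minimality of $P$ it is not a multiple of $2^{2-P}$.

**Lemma V.2.** *Let $Bv=\beta v$, with all $v_i\ne0$. Started from $Y_i=\{v_i\}$, the limit algorithm inserts the blocks of*

$$v^n=(1-\theta_n/t)\,v,\qquad n=1,\dots,P.$$

*Put $v^0=v$. For $1\le n<P$, the points nearest to $v_i^{n+1}$ at its insertion are exactly $v_i^n$ and $v_i^{n'}$. At that step, $p=w_nv^n+(1-w_n)v^{n'}$, where*

$$w_n=w_n(\beta)=\frac{(1-\theta_{n+1})/\beta-\theta_{n'}}{\theta_n-\theta_{n'}}\in(0,1).\tag{6}$$

*Proof.* At the first step, $p=v$ and $c=-\beta v=v^1$. At step $n+1$, we test $c=v^{n+1}$ and $p=-c/\beta$. The nearest points are as stated, and solving for the weight gives (6).

It remains to check that $p$ lies strictly between $v^n$ and $v^{n'}$. Normalize this segment to length one. The origin is at distance $u=\|2^{n-1}t\|_{\mathbb Z}$ from its nearer end. The midpoint $c$ is at distance $1/2-u$ from the origin, on the other side. So $p$ is interior if and only if

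$$(1/2-u)/\beta<u,\quad\text{that is,}\quad u>t/2.\tag{7}$$

This holds by Lemma V.1. $\square$

Since $|t-\theta|<2^{-P}t$, we may choose $K$ such that

$$\frac2t-1<K<\frac{2^{1-P}}{|t-\theta|}-1,\tag{8}$$

where the right side is infinite if $t=\theta$. Centeredness is preserved when $K$ decreases, so it suffices to prove the theorems for such $K$.

Let $\Phi(y)$ be the $P$-th point inserted by the limit algorithm started from $Y_i=\{y_i\}$. The map $\Phi$ is continuous and homogeneous of degree one.

**Lemma V.3.** *Let $K$ satisfy (8), and let $B_0$ be self-adjoint and positive definite. Let $V$ be a compact set of unit eigenvectors of $B_0$ for the eigenvalue $\beta$, with no zero blocks. For small enough $\gamma>0$, the following hold whenever $\|B-B_0\|\le\gamma$ and $\operatorname{dist}(y/|y|,V)\le\gamma$.*

1) *The first $P$ steps of the limit algorithm started from $y$ have the same pattern of nearest points as in Lemma V.2. The weights tend to (6), uniformly as $\gamma\to0$.*
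2) *For $y$ small enough, $P$ iterations of Algorithm A turn any grid that is $K$-centered at $y$ into one that is $K$-centered at $\Phi(y)+o(|y|)$. The error is uniform in the grid.*

*Proof.* Denote the points of the limit algorithm by $y^0=y,y^1,\dots,y^P=\Phi(y)$. When $B=B_0$ and $y\in V$, they have two further properties.

(a) Each closed ball centered at a new point $y_i^n$ and passing through its nearest points lies in $\{|x|<K|y_i|\}$. Indeed, the first ball has center $-\beta y_i$ and radius $(1+\beta)|y_i|$, it contains the later ones, and $1+2\beta=2/t-1<K$.

(b) We have $|y_i^n|>K|y_i^P|$ for $n<P$. Indeed, $|\theta_n-t|\ge2^{1-P}-|\theta-t|>K|\theta-t|$.

By continuity and compactness, (a) and (b) persist for small $\gamma$, and points that were not nearest remain so. Each $p_i$ is close to its unperturbed value, which by (6) lies strictly inside the relevant segment. Both endpoints therefore keep positive weights, and both are nearest. This proves 1).

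By (a), adding to $Y_i$ any closed set of points of norm at least $K|y_i|$ does not change these $P$ steps. By (b), such points have norm larger than $K|y_i^P|$.

Now take any sequence of grids as in 2) whose centers tend to zero. Rescale each by the norm of its center, and extract a convergent subsequence. By Lemma IV.2, the inserted points converge to $y^1,\dots,y^P$, where $y$ is the limit of the rescaled centers. The strict inequalities above show that the resulting grids are eventually $K$-centered at the last inserted points. Since the sequence was arbitrary, 2) follows. $\square$

We also need a standard argument of Poincaré–Perron type [8].

**Lemma V.4.** *Let nonzero vectors satisfy $y^{(n+1)}=M_ny^{(n)}+o(|y^{(n)}|)$ in an orthogonal sum $E_1\oplus\dots\oplus E_r$. Suppose that $M_n$ acts on $E_j$ as a scalar $m_{n,j}$, that the $|m_{n,j}|$ lie in a compact subset of $(0,\infty)$, and that $|m_{n,j+1}|\le\kappa|m_{n,j}|$ for a fixed $\kappa<1$. Then $\operatorname{dist}(y^{(n)}/|y^{(n)}|,E_j)\to0$ for some $j$.*

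*Proof.* Let $j$ be the least index for which the $E_j$-component of $y^{(n)}/|y^{(n)}|$ does not tend to zero. Let $\tau_n$ be the norm of the component of $y^{(n)}$ in $\bigoplus_{l>j}E_l$, divided by that in $\bigoplus_{l\le j}E_l$. For some $C>0$, we have $\tau_n\le C$ infinitely often. Whenever $\tau_n\le C$,

$$\tau_{n+1}\le\kappa\tau_n+o(1).\tag{9}$$

Hence $\tau_n\le C$ for all large $n$, and then $\tau_n\to0$. $\square$

## VI. PROOFS OF THE THEOREMS

When Lemma V.3 is applied repeatedly, we write $y^{(n)}$ for the center after $nP$ iterations. The sequence $h_k$ is nonincreasing and $h_{nP}\asymp|y^{(n)}|$. So if $|y^{(n+1)}|/|y^{(n)}|\to|1-\theta/t|$, the rate is $\rho(t)$.

### A. Proof of Theorem II.2

1) Apply Lemma V.3 with $B_0=B=\beta I$ and $V$ the unit sphere. By Lemma V.2,

$$y^{(n+1)}=(1-\theta/t)\,y^{(n)}+o(|y^{(n)}|).$$

As $|1-\theta/t|<1/2$, small centers keep shrinking, so the lemma applies repeatedly and the rate is $\rho(t)$. A center can vanish only if $t=\theta$, in which case $\rho(t)=0$.

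2) We use $H$-orthonormal coordinates. Apply Lemma V.3 at $t_0$, with $B_0=\beta_0I$, $\beta_0=1/t_0-1$ and $V$ the unit sphere. Then $\Phi(y)=Q_P(B)y$, where

$$Q_0=1,\qquad Q_1(z)=-z,\qquad Q_{n+1}(z)=-z\big(w_nQ_n(z)+(1-w_n)Q_{n'}(z)\big).$$

The weights depend on $y$, and they tend uniformly to $w_n(\beta_0)$ as $\gamma\to0$.

Let $D(\beta)$ be the value of $Q_P'(z)$ at $z=\beta$ when the weights are $w_n(\beta)$. For a fixed window, $D$ is a rational function of $\beta$. We show that it is not identically zero by evaluating it at $\beta=-1$. There, (6) gives $w_n=\frac12\pm2^{n-1}$, so $2w_n$ and $2(1-w_n)$ are odd integers. Moreover, $Q_n(-1)=1$ and

$$Q'_{n+1}(-1)=-1+w_nQ'_n(-1)+(1-w_n)Q'_{n'}(-1).$$

Since $Q_0'=0$, $Q_1'=-1$ and $n'<n$, induction shows that $2^{n-1}Q_n'(-1)$ is an odd integer for $n\ge1$. Thus $D(-1)\ne0$.

In each window, exclude $t_0=\theta$ and the finitely many $t_0$ with $D(\beta_0)=0$. Then $0<|Q_P(\beta_0)|=|1-\theta/t_0|<1/2$ for the unperturbed weights. For small $\gamma$ and $h_0$, the centers are therefore nonzero and tend to zero.

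On a small interval around $\beta_0$, the function $\log|Q_P|$ is bounded, and its derivative has a fixed sign and is bounded away from zero, uniformly in $y$. Lemma V.4 thus applies to the eigenspaces of $B$, in increasing or decreasing order of the eigenvalues. So $y^{(n)}/|y^{(n)}|$ approaches an eigenspace of $T$, with some eigenvalue $t$ in the window of $t_0$. On that space, $\Phi(y)=(1-\theta/t)y$ by Lemma V.2. Continuity of $\Phi$ gives the rate $\rho(t)$.

3) Here $\|B\|<1/2$ and $\|I-T\|<1/3$. Let $Y$ be closed with $\operatorname{dist}(0,Y)=1$, let $(p,c)$ solve (5), and put $R=\operatorname{dist}(c,Y)$. Then $R>0$, for otherwise $p=c=0\in Y$. Since $|c-p|\le R$ and $c=(I-T)(c-p)$, we have $|c|<R/3$. Hence $1\ge R-|c|>2|c|$.

Suppose that the run does not stop. Lemma IV.2 and compactness then show that $\Omega_k$ is $2$-centered at its newest point $y^{(k)}$ for all large $k$. For a set that is $2$-centered at $y$, the pair $(y,-By)$ solves (5), because $1+2\|B\|<2$. Therefore

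$$y^{(k+1)}=-By^{(k)}+o(|y^{(k)}|).$$

By Lemma V.4, the rate is an eigenvalue $1/t-1=\rho(t)$ of $B$. $\square$

### B. Proof of Theorem II.1

Choose the coordinate so that $\xi=0$ and $H=1$. For a grid not containing $0$, let $l<0<r$ be the neighbors of $0$. We call $[l,r]$ the *bracket* and put $u=h/(r-l)$. If a neighbor is missing, we put $u=0$.

*Step 1: there are $\varepsilon,\kappa>0$ such that every grid with $0<h\le\varepsilon$ and $u\le t/2+\kappa$ gives the rate $\rho(t)$.*

Otherwise, there are counterexamples $Z_n$ with $h\to0$ and $\limsup u\le t/2$. Rescale them by $h$, reflect if necessary, and pass to a limit $Y$ whose point nearest to $0$ is $1$. In the coordinate $\vartheta$ defined by $y=1-\vartheta/t$, the set $Y$ contains $\vartheta=0$ and avoids $(0,2)$.

The pairs $(p,c)$ of Lemma V.2 therefore still solve (5), and the limit algorithm inserts $\theta_1,\dots,\theta_P$. After that, all points other than $\theta_P=\theta$ are at $\vartheta$-distance at least $2^{1-P}$ from $\theta$. By (8) and Lemma IV.2, for large $n$ the grid reached from $Z_n$ after $P$ iterations is $K$-centered. Its center tends to zero, and it is nonzero unless $t=\theta$. By Theorem II.2.1, the rate is $\rho(t)$, a contradiction.

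*Step 2: all other runs bisect.*

Consider a run whose rate is not $\rho(t)$. By Step 1, $u_k>t/2+\kappa$ whenever $0<h_k\le\varepsilon$. By (7), the limit algorithm then inserts the midpoint of the bracket, and $p$ lies strictly inside the bracket. By Lemma IV.2 and compactness, Algorithm A inserts the midpoint up to an error $o(r_k-l_k)$. If the run does not stop, the ratio of successive bracket lengths tends to $1/2$. Since $h_k\asymp r_k-l_k$, this proves item 1).

After decreasing $\varepsilon$, the new point and the center of mass of $\mu_k$ both lie strictly inside the bracket at all these iterations. Strict concavity of $|\eta_k|$ near $0$ then shows that the support of $\mu_k$ is exactly $\{l_k,r_k\}$.

*Step 3: the new point is a $C^1$ function of the bracket.*

Let $\bar a(l,r)=\int_0^1a'(l+\tau(r-l))\,d\tau$. A solution with support $\{l,r\}$ satisfies

$$q=-\nabla f\big(\zeta_1a(l)+\zeta_2\bar a(l,r)\big),\qquad\langle q,a(l)\rangle=\operatorname{sign}\alpha_1,\qquad\langle q,\bar a(l,r)\rangle=0,$$

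with $\zeta$ close to $(\alpha_1,0)$. At $l=r=0$, the Jacobian of the last two equations with respect to $\zeta$ is minus the $S$-Gram matrix of $a(0)$ and $a'(0)$. It is invertible, so these equations define a $C^1$ function $q(l,r)$ near $(0,0)$.

The critical point $F(l,r)$ of $A^*q(l,r)$ near $0$ is then $C^1$ as well. It is symmetric in $l$ and $r$, and $F(l,l)=l$. Hence $\nabla F(0,0)=(\frac12,\frac12)$.

*Step 4: almost no translate bisects forever.*

Choose an integer $N$ with $(3/4)^N<t/2$, and then $\nu\in(0,1/4)$ with

$$(2^N-2)\Big(\frac{1/2+\nu}{1-2\nu}\Big)^N<1.\tag{10}$$

Decrease $\varepsilon$ so that both partial derivatives of $F$ lie in $[\frac12-\nu,\frac12+\nu]$ on $[-2\varepsilon/t,2\varepsilon/t]^2$.

Consider a translate of $Z$ with $0<h_0\le\varepsilon$ whose rate is not $\rho(t)$. Its initial bracket is $[z,z+\ell]$, where $z\in(-\ell,0)$ and $\ell<2\varepsilon/t$ is one of the finitely many spacings of $Z$. Fix $\ell$.

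For a binary word $\omega$ of length $k$, let $[l_\omega(z),r_\omega(z)]$ be the interval obtained by splitting $k$ times at $F$, keeping the left or right part as $\omega$ prescribes. By induction,

$$0<r_\omega-l_\omega\le(\tfrac12+\nu)^k\ell,\qquad l_\omega'(z),\ r_\omega'(z)\ge(1-2\nu)^k.$$

The set of $z$ for which this interval contains $0$ thus has diameter at most $\ell\big(\frac{1/2+\nu}{1-2\nu}\big)^k$.

The word followed by our run has no $N$ consecutive equal letters, since these would give $u_k\le(3/4)^N<t/2$ for some $k$. There are at most $(2^N-2)^n$ such words of length $nN$. By (10), the values of $z$ for which such a run never stops form a null set. If it stops, then $l_\omega(z)=0$ for some word $\omega$, which happens for only countably many $z$. This proves item 2). $\square$

### C. Proof of Theorem II.3

1) Apply Lemma V.3 with $B_0=B$ and $V=\{\pm v\}$. The first inserted point is $y^1=-By=y-T^{-1}y$. If $d=1$, each later block $y_i^{n+1}$ is equidistant from $y_i^n$ and $y_i^{n'}$, so it is their midpoint. By induction, $y^n=y-\theta_nT^{-1}y$. Thus, if $d=1$ or $P=1$,

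$$\Phi(y)=(I-\theta T^{-1})\,y$$

on a cone around $\pm v$. This self-adjoint matrix has the simple, strictly dominant eigenvalue $1-\theta/t$, of modulus less than $1/2$.

The tangent $\tau_n$ of the angle between $y^{(n)}$ and $\mathbb Rv$ satisfies (9), with an error that is uniformly small when $h_0$ is small. The centers therefore stay in the cone and tend to zero, and $\tau_n\to0$. So $|y^{(n+1)}|/|y^{(n)}|\to|1-\theta/t|$.

2) Choose disjoint neighborhoods $U_i$ of the spikes such that each $a_j$ vanishes on all but at most one of them. Choose smooth cutoffs $0\le\chi_i\le1$, supported in $U_i$ and equal to $1$ near $\xi_i$. Consider the problem formed by the functions $\chi_ia_j$ and the terms $f_j$, for those $j$ with $a_j\not\equiv0$ on $U_i$. It satisfies our assumptions, with solution $\alpha_i\delta_{\xi_i}$, certificate $\chi_i\eta^*$ and some parameter $t_i$. Formula (1) splits, so $T=\operatorname{diag}(t_i)$.

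On fine grids, Lemma IV.1 places all supports and new points where the cutoffs equal $1$. For measures supported there, $J$ is the sum of the $s$ objectives, up to a constant. Algorithm A therefore runs independently on the $s$ problems, and Theorem II.1.2 applies to each of them. $\square$

### D. Proof of Proposition III.1, item 3)

The proofs above show that such a run eventually consists of cycles, whose normalized centers approach the eigenspace of $T$ for $t$. In a cycle starting at $y$, Lemmas IV.2 and V.2 show that the successive centers of mass are

$$\xi-\beta^{-1}(1-\theta_n/t)\,y+o(|y|),\qquad n=1,\dots,P.$$

No $\theta_n$ equals $t$, by Lemma V.1 and because $\rho(t)>0$. Since $h_k\le|y|$ during the cycle, $|\tilde x_k-\xi|$ is at least a constant times $h_k$. The reverse bound is in Lemma IV.1, and $h_k\asymp\delta_k$. $\square$
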